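\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1)}\ }

\title{On the number of iterations needed to solve Fenchel sub-problems via secondary normalizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several decomposition methods for integer programming need a cut that supports a polytope at the point where a given segment enters it. Lamothe, Ha\"it, Rachelson, Contardo and Gendron compute this cut by solving a sequence of separation problems with a secondary normalization, and they prove that the sequence is finite. In this paper, we determine its worst-case length, up to a constant factor, for polytopes with integer vertices in $[0,K]^n$ and arbitrary real segments. The length is $\Theta(n^2\log(nK))$ for every $\ell_p$ norm. It is $\Theta(n^3\log(nK))$ when the norm may carry arbitrary weights, and also for facet-generating linear normalizations. The lower bounds hold for every $K\ge1$, including 0-1 polytopes. For an arbitrary polytope and an arbitrary norm, we also show that no face is generated more than twice.
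\end{abstract}

\section{Introduction}

Cutting planes are a standard way of tightening the linear relaxation of an integer program. Fenchel decomposition obtains them by separating the current solution $\check x$ from the convex hull $Q$ of the integer solutions of a sub-problem. Since the valid cuts form a cone, the separation problem has to be normalized. Bounding a norm of the coefficients gives the deepest cut in the dual norm \cite{boyd,hosseini}, whereas a linear constraint can be used to obtain facets \cite{conforti}. The directional normalization is of the second kind. It selects a cut through the point where the segment from $\check x$ to a known point $\hat x\in Q$ enters $Q$.

Lamothe et al.\ \cite{lamothe} use this cut to coordinate a Dantzig-Wolfe and a Fenchel master problem. To avoid numerical instabilities they compute it indirectly, by moving a point along the segment and separating it repeatedly with a secondary normalization. Their convergence theorems state that this method is finite when the secondary normalization generates facets or is given by any norm. In the first case, the proof bounds the number of iterations by the number of facets of $Q$. In the second case, the bound is inversely proportional to the distance between the segment and the faces that it does not meet. It can thus be arbitrarily large even for a fixed polygon and a fixed norm.

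More is known for the Euclidean norm, where the iteration is that of the LP-Newton method of Fujishige et al.\ \cite{fujishige}; see also \cite{kitahara} for a variant with binary search. The best bounds we know of are those of Li, Matsuno and Shi \cite{li}. Following \cite{fujishige}, they show that the set of points supporting the projection cannot repeat. For rational data they prove a bound $O(n^2\mathcal L)$, where $\mathcal L$ is the encoding length of the points generating $Q$, of the direction of the segment and of its starting point. They obtain $O(n^2\log n)$ for a ray through the origin when both the generating points and the direction have their entries in a fixed finite set. In a decomposition method, however, the endpoints of the segment come from master problems and their encoding length is not controlled by $Q$.

Bounds that do not depend on such lengths are classical for the discrete Newton method. For ratios of linear functions over subsets of $\{0,1\}^n$, they were obtained by Radzik \cite{radzik} and improved by Wang et al.\ \cite{wang} and, for an accelerated method, by Dadush et al.\ \cite{dadush}. Goemans et al.\ \cite{ggj} treat line search in submodular polyhedra. These analyses rely on the oracle returning 0-1 vectors. Normalized cuts are not integer vectors, and for a non-polyhedral norm they vary in a continuum.

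This paper makes the following contributions.
\begin{itemize}
\item For every polytope and every norm, we show that each face is generated at most twice. The number of iterations is therefore bounded independently of the segment and of the norm.
\item For polytopes with integer vertices in $[0,K]^n$, we bound the number of iterations for every norm and every real segment. The bound is $O(n^2\log(nK))$ for all $\ell_p$ norms, and $O(rn^2\log(nK))$ for monotone norms with $r$ distinct weights, whatever the size of the weights.
\item For facet-generating linear normalizations on these polytopes, we replace the number of facets by $O(n^3\log(nK))$.
\item We construct instances showing that these three orders are exact, for all $K\ge1$ and $1\le r\le n$.
\end{itemize}

Section \ref{sec:context} recalls the method and fixes the notation. Section \ref{sec:geo} interprets it as a Newton method and proves the result on faces. The upper bounds are presented in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Their proofs are given in Appendices \ref{app:upper} and \ref{app:lower}.

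\section{Context}\label{sec:context}

Let $Q\subset\R^n$, $n\ge2$, be a nonempty polytope, and let $\check x\notin Q$ and $\hat x\in Q$. We identify an inequality $\pi x\le\pi_0$ with the vector $y=(\pi,\pi_0)\in\R^d$, where $d=n+1$, and we denote by $\mathcal C$ the cone of inequalities valid for $Q$. We set
\[
x(t)=\check x+t(\hat x-\check x),\qquad \ell_y(t)=\pi x(t)-\pi_0,\qquad g(y)=\pi(\check x-\hat x).
\]
Thus $\ell_y(t)$ is the violation of $y$ at $x(t)$, and it decreases at rate $g(y)$. The secondary separation problem is
\[
(S_t)\qquad \varphi(t)=\max\{\ell_y(t)\mid y\in\mathcal C,\ y\text{ satisfies the normalization}\}.
\]
We consider two kinds of normalization.

\textbf{Norms:} The constraint is $\|\pi\|\le1$. By minimum norm duality \cite{luenberger}, which holds for every nonempty closed convex set in place of $Q$,
\begin{equation}\label{eq:dual}
\varphi(t)=\min_{x\in Q}\|x(t)-x\|^*,
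\end{equation}
where $\|\cdot\|^*$ is the dual norm.

\textbf{Facet-generating linear normalizations:} The constraint is $|\nu(y)|\le1$ for a linear form $\nu$ with real coefficients. Here we assume that $Q$ is full-dimensional, that the separation problems encountered have optimal solutions, and that the returned solutions define facets. The main example is $|\pi_0-\pi x^\circ|\le1$ for an interior point $x^\circ$, that is, the normalization $|\pi_0|\le 1$ with the origin placed at $x^\circ$ \cite{conforti,lamothe}.

The method of \cite[Algorithm 1]{lamothe} proceeds as follows:
\begin{enumerate}
\item Set $k=1$ and $t_1=0$.
\item If $x(t_k)\in Q$, return the last cut.
\item Compute an optimal solution $y_k$ of $(S_{t_k})$. Write $\ell_k=\ell_{y_k}$, $h_k=\ell_k(t_k)$ and $g_k=g(y_k)$.
\item Let $t_{k+1}=t_k+h_k/g_k$ be the zero of $\ell_k$. Increase $k$ and go to Step 2.
\end{enumerate}
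Since $h_k>0\ge\ell_k(1)$, we have $g_k>0$ and $t_k<t_{k+1}\le1$. We denote by $T$ the number of cuts generated, which a priori may be infinite. If it is finite, $y_T$ cuts off $\check x$ and is tight at $x(t_{T+1})\in Q$, so it is a cut associated with the directional normalization. We assume exact arithmetic, and ties in Step 3 may be broken arbitrarily.

For an integer $K\ge1$, we call $Q$ a \emph{$K$-lattice polytope} if its vertices belong to $\{0,\dots,K\}^n$. This covers the convex hull of any set of integer points in $[0,K]^n$, whatever the coefficients of the constraints that define the set. We write
\[
\Delta=\lfloor(K\sqrt n)^n\rfloor,\qquad\text{so that}\quad\log\Delta=O(n\log(nK)).
\]

\section{Geometric interpretation of the iterative method}\label{sec:geo}

\subsection{Newton steps}

The function $\varphi$ is convex and $\ell_k$ is tangent to it at $t_k$. The method is therefore Newton's method applied to $\varphi$, as observed in \cite{fujishige} for the Euclidean norm. Part (a) of the next lemma is the classical inequality of Radzik \cite{radzik}.

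\begin{lemma}\label{lem:newton}
\textup{(a)} For $k<T$, we have $h_{k+1}/h_k+g_{k+1}/g_k\le1$. In particular $h_{k+1}<h_k$, $g_{k+1}<g_k$ and $h_{k+1}g_{k+1}\le h_kg_k/4$.

\textup{(b)} For $k+2\le j\le T$, we have $\ell_k(t_j)<-h_{k+1}$.
\end{lemma}

\begin{proof}
The cut $y_{k+1}$ is feasible for $(S_{t_k})$, so $h_k\ge\ell_{k+1}(t_k)=h_{k+1}+g_{k+1}h_k/g_k$. This gives (a). Then $\ell_k(t_j)\le\ell_k(t_{k+2})=-g_kh_{k+1}/g_{k+1}<-h_{k+1}$.
\end{proof}

\subsection{The generated faces}

Part (b) says that, after two iterations, the current point lies farther inside an old cut than it lies outside $Q$. This already removes the segment and the norm from the convergence theorem of \cite{lamothe}. Let $F_k$ be the face of $Q$ on which $y_k$ is tight.

\begin{theorem}\label{thm:faces}
For any polytope $Q$ and any norm, the faces $F_k$ are nonempty and $F_j\not\subseteq F_k$ whenever $j\ge k+2$. Hence each face is generated at most twice, and $T$ is at most twice the number of nonempty faces of $Q$.
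\end{theorem}

\begin{proof}
By \eqref{eq:dual}, there is $x_j^*\in Q$ with $\|x(t_j)-x_j^*\|^*=h_j$. The violations of a normalized cut at $x(t_j)$ and at $x_j^*$ differ by at most $h_j$. The violation of $y_j$ at $x_j^*$ is thus at least $0$, so $x_j^*\in F_j$. For $j\ge k+2$, the violation of $y_k$ at $x_j^*$ is less than $-h_{k+1}+h_j<0$, so $x_j^*\notin F_k$.
\end{proof}

\subsection{Measuring cuts at the scale of an iteration}

To obtain polynomial bounds, we compare the violation and the slope of any vector $y\in\R^d$ with those of the current cut, through the seminorm
\[
N_k(y)=\max\left\{\frac{|\ell_y(t_k)|}{h_k},\ \frac{|g(y)|}{g_k}\right\}.
\]
In the plane of affine functions of $t$, the unit balls of these seminorms are parallelograms. The next lemma shows that they are nested and that each cut leaves them at an exponential rate.

\begin{lemma}\label{lem:semi}
We have $N_k(y_k)=1$, and $N_k\le N_{k+1}$ for $k<T$. Moreover, $N_j(y_k)\ge2^{j-k-1}$ for $k+2\le j\le T$.
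\end{lemma}

\begin{proof}
The first claim is immediate. By Lemma \ref{lem:newton}(a),
\[
|\ell_y(t_k)|\le|\ell_y(t_{k+1})|+|g(y)|\frac{h_k}{g_k}\le N_{k+1}(y)\Big(h_{k+1}+g_{k+1}\frac{h_k}{g_k}\Big)\le N_{k+1}(y)\,h_k .
\]
Together with $g_{k+1}<g_k$, this gives $N_k\le N_{k+1}$. Finally, $N_j(y_k)\ge h_{k+1}/h_j$ by Lemma \ref{lem:newton}(b), and $N_j(y_k)\ge g_k/g_j\ge g_{k+1}/g_j$. The product of these two lower bounds is at least $4^{j-k-1}$.
\end{proof}

\section{The secondary normalizations and their iteration bounds}\label{sec:upper}

Any $2d$ bounded integer vectors of $\R^d$ satisfy a linear relation with bounded integer coefficients. If the cuts were such vectors, an old cut would be a bounded combination of much later ones, contradicting Lemma \ref{lem:semi}. The proofs in Appendix \ref{app:upper} reduce both kinds of normalization to this situation.

\subsection{Normalizations generating facets}

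A normalized facet of a lattice polytope has the form $w/|\nu(w)|$ with $w$ integer. The denominators can be arbitrarily far apart, but we show that they fall into fewer than $2d$ groups of comparable values.

\begin{theorem}\label{thm:linear}
For a $K$-lattice polytope, any segment and any facet-generating linear normalization,
\[
T\le4d^2\left\lceil\log_2(192\,d^4\Delta^2)\right\rceil=O(n^3\log(nK)).
\]
\end{theorem}

\subsection{Normalization $\|\pi\|\le1$}

The \emph{weights} of a norm are its values $\omega_i=\|e_i\|$ on the canonical basis. For $\rho\ge1$, we say that the norm has \emph{type $(r,\rho)$} if:
\begin{itemize}
\item[(N1)] $\|\pi'\|\le\rho\|\pi\|$ whenever $|\pi'_i|\le|\pi_i|$ for $i=1,\dots,n$;
\item[(N2)] the weights lie in a union of $r$ intervals of the form $[\omega,\rho\omega]$.
\end{itemize}
Every norm has type $(1,\rho)$ for some $\rho$. The norm is \emph{monotone} if (N1) holds with $\rho=1$, as it does for weighted $\ell_p$ norms. A monotone norm with $r$ distinct weights has type $(r,1)$. Our main upper bound is the following.

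\begin{theorem}\label{thm:norm}
For a $K$-lattice polytope, any segment and any norm of type $(r,\rho)$,
\[
T\le2dr\left\lceil\log_2(48\,d^4\Delta^2\rho^3)\right\rceil=O\big(rn^2\log(nK)+rn\log\rho\big).
\]
\end{theorem}

Here $y_k$ need not be proportional to an integer vector. We write it as a combination of integer cuts, and use its optimality to show that each of these cuts, once normalized, is small for $N_{k-1}$. This holds however small its coefficient in the combination may be.

\section{A family of worst-case instances}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all integers $n\ge950$, $K\ge1$ and $1\le r\le n$, there exist a full-dimensional $K$-lattice polytope $Q\subset\R^n$, points $\check x\notin Q$ and $\hat x\in Q$, weights $\omega_1,\dots,\omega_n$ taking at most $r$ values, the smallest of which is $1$, and an interior point $x^\circ$ of $Q$, such that every run of the method has
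\[
T\ge c\,rn^2\log(nK)
\]
in each of the following cases:
\begin{itemize}
\item[\textup{(i)}] the normalization is given by any monotone norm with weights $\omega_1,\dots,\omega_n$;
\item[\textup{(ii)}] the normalization is $|\pi_0-\pi x^\circ|\le1$.
\end{itemize}
\end{theorem}

The construction, given in Appendix \ref{app:lower}, prescribes the normal cone of $Q$ at one point. It has three components, and each accounts for one factor of the bound.
\begin{itemize}
\item A chain of coefficients in geometric progression makes $\varphi$ decrease like an exponential over $\Theta(n\log(nK))$ halvings. Newton's method needs one iteration for every few halvings.
\item The same chain is used in turn by $\Theta(n)$ small groups of coefficients.
\item The whole process is repeated $\Theta(r)$ times. In each round, the chain is tied to a coefficient of much larger weight than in the previous round.
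\end{itemize}
That 0-1 data can force coefficients of size $n^{\Omega(n)}$ is known from the work of H\aa stad \cite{hastad} and of Alon and V\~u \cite{alonvu}. We need such coefficients in a prescribed system of inequalities, and obtain them directly from a finite affine plane. Lattice polytopes with a tailored normal cone are also used by Black \cite{black}, for a different purpose.

Taking $r=1$ and $r=n$ in Theorems \ref{thm:norm} and \ref{thm:lower}, and using Theorem \ref{thm:linear}, gives the following summary.

\begin{corollary}
For $n\ge950$ and $K\ge1$, the largest value of $T$ over all $K$-lattice polytopes in $\R^n$ and all segments is:
\begin{itemize}
\item $\Theta(n^2\log(nK))$ for each $\ell_p$ norm, $1\le p\le\infty$;
\item $\Theta(n^3\log(nK))$ over all monotone norms, and already over the weighted $\ell_p$ norms for each $p$;
\item $\Theta(n^3\log(nK))$ over all facet-generating linear normalizations.
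\end{itemize}
All the implied constants are absolute.
\end{corollary}

\section{Conclusions}

We have replaced the finite convergence theorems for the iterative resolution of the Fenchel sub-problem by bounds that do not depend on the points supplied by the master problems. On 0-1 polytopes, the method needs $\Theta(n^2\log n)$ secondary separations in the worst case with any $\ell_p$ norm. The choice of $p$ has no effect on this order, whereas arbitrary weights or an arbitrary linear normalization cost exactly one more factor $n$.

These results count exact secondary separations, and they do not bound the work inside each of them. We also do not claim that the dependence on $\rho$ in Theorem \ref{thm:norm} is optimal. Natural next steps are to allow approximate separation, and to find out whether knapsack polytopes, which are central to the application in \cite{lamothe}, admit smaller bounds.

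\appendix

\section{Proof of the upper bounds}\label{app:upper}

In this appendix $Q$ is a $K$-lattice polytope and $\mathcal W=\Z^d\cap[-\Delta,\Delta]^d$. Consider $n$ independent homogeneous equations in $\R^d$ with integer coefficients in $[-K,K]$. By Cramer's rule and Hadamard's inequality, their solutions form a line spanned by a vector of $\mathcal W$. In particular, if $Q$ is full-dimensional, each facet inequality is a positive multiple of a vector of $\mathcal W$.

\subsection{A counting argument}

We start with a standard form of Siegel's lemma. The idea of limiting geometric sequences of bounded integer combinations comes from the lemma of Goemans reported in \cite{radzik}. We apply it to the changing seminorms $N_k$.

\begin{lemma}\label{lem:siegel}
For any $w_1,\dots,w_{2d}\in\mathcal W$, there are integers $a_i$, not all zero, with $|a_i|\le2d\Delta$ and $\sum_ia_iw_i=0$.
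\end{lemma}

\begin{proof}
Let $U=2d\Delta$. As $a$ ranges over $\{0,\dots,U\}^{2d}$, each coordinate of $\sum_ia_iw_i$ stays in an interval of length $U^2$. The sum thus takes at most $(U^2+1)^d<(U+1)^{2d}$ values. Subtract two vectors $a$ that give the same sum.
\end{proof}

\begin{proposition}\label{prop:count}
Let $H,R\ge1$, and fix $r$ intervals of the form $[\omega,R\omega]$ with $\omega>0$. Suppose that every cut $y_k$ with $k\ge2$ is a finite sum $\sum_i\mu_iw_i/\sigma_i$, where $\mu_i\ge0$, $\sum_i\mu_i\le H$, $w_i\in\mathcal W$, each $\sigma_i$ lies in one of the intervals, and $N_{k-1}(w_i)\le3\sigma_i$. Then $T\le2drD$, where $D=\lceil\log_2(48d^2\Delta HR)\rceil$.
\end{proposition}

\begin{proof}
Suppose that $T\ge2drD+1$, and consider the $2dr$ indices $k=2,2+D,\dots,2+(2dr-1)D$. Each satisfies $k+2\le k+D-1\le T$, so $N_{k+D-1}(y_k)\ge2^{D-2}$ by Lemma \ref{lem:semi}. By the triangle inequality, one of the pairs $(w,\sigma)$ in the sum for $y_k$ has
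\[
N_{k+D-1}(w)\ge2^{D-2}\sigma/H\ge12d^2\Delta R\sigma .
\]
For at least $2d$ of the indices, say $k_1<\dots<k_{2d}$, the selected numbers $\sigma$ lie in the same interval $[\omega,R\omega]$. The corresponding vectors $w^1,\dots,w^{2d}$ satisfy
\[
N_{k_i-1}(w^i)\le3R\omega,\qquad N_{k_i+D-1}(w^i)\ge12d^2\Delta R\omega .
\]
Take a relation $\sum_ia_iw^i=0$ given by Lemma \ref{lem:siegel}. Let $i$ be the first index with $a_i\ne0$, and let $j=k_i+D-1$. For $i'>i$ we have $j\le k_{i'}-1$, hence $N_j(w^{i'})\le3R\omega$. Since $|a_i|\ge1$,
\[
12d^2\Delta R\omega\le N_j(w^i)\le\sum_{i'>i}|a_{i'}|N_j(w^{i'})\le(2d-1)\cdot2d\Delta\cdot3R\omega,
\]
which is a contradiction.
\end{proof}

\subsection{Secondary normalization generating facets}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Let $R=4d^2\Delta$, and let $\Sigma$ be the finite set of nonzero values of $|\nu|$ on $\mathcal W$. We have $|\nu(y_k)|=1$, since otherwise $y_k$ could be scaled up. Hence $y_k=w/\sigma$ with $w\in\mathcal W$ and $\sigma=|\nu(w)|\in\Sigma$. For $k\ge2$, Lemma \ref{lem:semi} gives $N_{k-1}(w)\le N_k(w)=\sigma$.

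Let $s_1=\max\Sigma$, and let $s_{i+1}$ be the largest element of $\Sigma$ smaller than $s_i/R$, as long as there is one. The intervals $[s_i/R,s_i]$ cover $\Sigma$. If $s_{2d}$ were defined, we could apply Lemma \ref{lem:siegel} to vectors realizing $s_1,\dots,s_{2d}$. For the first index $i$ with $a_i\ne0$, this would give
\[
s_i\le2d\Delta\sum_{j=i+1}^{2d}s_j\le2d\Delta(2d-1)s_i/R<s_i .
\]
There are therefore fewer than $2d$ intervals, and Proposition \ref{prop:count} applies with $H=1$ and $r=2d$.
\end{proof}

\subsection{Secondary normalization using any norm}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
\textit{Scheme of the proof:} We fix $k\ge2$ and check the hypotheses of Proposition \ref{prop:count}. We first decompose $y_k$ into integer cuts without cancellation of signs. We then locate the norms of these cuts, and finally bound their seminorms. We write $\pi(y)$ for the first $n$ coordinates of $y$.

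\step{1} Choose a closed orthant of $\R^n$ containing $\pi(y_k)$. The valid cuts $y$ with $\pi(y)$ in this orthant form a pointed cone. It is described by sign constraints and by the inequalities $\pi v\le\pi_0$ for the vertices $v$ of $Q$, so its extreme rays are generated by vectors of $\mathcal W$. By Carath\'eodory's theorem, $y_k=\sum_i\lambda_iw_i$ with at most $d$ such generators and $\lambda_i>0$.

No term has $\pi(w_i)=0$. Indeed, it would be a positive multiple of the inequality $0\le1$, and deleting it would improve $y_k$. We may thus set $\sigma_i=\|\pi(w_i)\|>0$ and $\mu_i=\lambda_i\sigma_i$. All the vectors $\pi(w_i)$ lie in one orthant, so $\lambda_i\pi(w_i)$ is dominated by $\pi(y_k)$ coordinate by coordinate in absolute value. By (N1), $\mu_i\le\rho$. Hence $\sum_i\mu_i\le H:=d\rho$.

\step{2} Let $\omega^*$ be the largest weight on the support of $\pi(w_i)$. As $w_i$ is an integer vector, (N1) gives $\omega^*\le\rho\sigma_i$. The triangle inequality gives $\sigma_i\le d\Delta\omega^*$. If $[\omega,\rho\omega]$ is an interval of (N2) containing $\omega^*$, then $\sigma_i\in[\omega/\rho,\,d\Delta\rho\omega]$. Thus the numbers $\sigma_i$ lie in $r$ intervals of ratio $R:=d\Delta\rho^2$ that do not depend on $k$.

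\step{3} Let $\bar w=w_i/\sigma_i$ and $\ell=\ell_{\bar w}$. We show that $N_{k-1}(\bar w)\le3$.

\step{3.1} The cut $\bar w$ is valid and normalized. Therefore
\[
\ell(t_{k-1})\le h_{k-1},\qquad\ell(t_k)\le h_k,\qquad\ell(t_{k+1})\le\varphi(t_{k+1})\le h_k,
\]
where $\varphi(t_{k+1})$ is $h_{k+1}$ if $k<T$ and $0$ if $k=T$. The cut $y_k-\mu_i\bar w$ is also valid, and the norm of its first $n$ coordinates is at most $1+\mu_i$. The optimality of $y_k$ gives $h_k-\mu_i\ell(t_k)\le(1+\mu_i)h_k$. Since $\mu_i>0$, this means that $\ell(t_k)\ge-h_k$.

\step{3.2} These inequalities yield
\[
g(\bar w)\frac{h_{k-1}}{g_{k-1}}=\ell(t_{k-1})-\ell(t_k)\le2h_{k-1},\qquad
-g(\bar w)\frac{h_k}{g_k}=\ell(t_{k+1})-\ell(t_k)\le2h_k .
\]
Hence $|g(\bar w)|\le2g_{k-1}$, and $|\ell(t_{k-1})|\le|\ell(t_k)|+|g(\bar w)|h_{k-1}/g_{k-1}\le3h_{k-1}$. This proves $N_{k-1}(w_i)\le3\sigma_i$.

\medskip
Proposition \ref{prop:count} now applies, with $48d^2\Delta HR=48d^4\Delta^2\rho^3$.
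\end{proof}

\section{Proof of the lower bound}\label{app:lower}

Let $p\ge5$ be the largest prime with $38p^2\le n$. By Bertrand's postulate, $p^2>n/152$. Replacing $r$ by $\min\{r,p^2\}\ge r/152$, we may assume that $r\le p^2$. Let $B=Kp$, and let $A=2^b$ be the largest power of two smaller than $B^3$, so that $A\ge B^3/2$. We set
\[
m=\frac{p^2-5}{4},\quad L=mb,\quad M=mL,\quad\kappa=A^{-m-2},\quad\eps=2^{-M-3},\quad W=\frac{r(2^M+r)}{\eps\kappa}.
\]
The number $m$ is an integer and $m\ge p^2/5$. Hence $M=m^2b=\Omega(n^2\log(nK))$ and $M\ge20$. Since $B\ge5$, we also have $r\le B^2\le A$ and $L\le\frac34B^2\log_2B\le A$. We will prove that $T\ge r\lfloor M/20\rfloor$.

\subsection{The cone of cuts}

We use variables $z=(z_1,\dots,z_r)$ and a vector $\xi$ of $4m+2$ further variables, namely $c_0,\dots,c_{m+1}$ and $\alpha_j,\beta_j,\gamma_j$ for $0\le j<m$. All variables are nonnegative, and they satisfy
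\begin{subequations}\label{eq:sys}
\begin{align}
&c_{i+1}=Ac_i\quad(0\le i\le m),\qquad Ac_{m+1}=\textstyle\sum_iz_i,\label{eq:chain}\\
&\alpha_j\le c_m,\qquad s\alpha_j-\gamma_j\le2^sc_0\quad(0\le j<m,\ 1\le s\le L),\label{eq:exp}\\
&\beta_j\le l\alpha_j+\textstyle\sum_{i>l}z_i\quad(0\le j<m,\ 1\le l\le r).\label{eq:round}
\end{align}
\end{subequations}
Note that $c_0=\kappa\sum_iz_i$ and $c_m=2^Lc_0$. The next lemma rewrites this system with small coefficients.

\begin{lemma}\label{lem:lift}
Let $q=r+18p^2$. There is a set $V\subset\Z^q\cap[-K,K]^q$ such that the cone $P=\{\zeta\in\R^q\mid\zeta v\le0\ \forall v\in V\}$ has the following properties. The variables $(z,\xi)$ are among the coordinates of $\zeta$, and the projection on them is a bijection from $P$ to the nonnegative solutions of \eqref{eq:sys}. Every $\zeta\in P$ is nonnegative, and its coordinates other than $z$ sum to at most $\frac92B^3\|\xi\|_1$.
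\end{lemma}

\begin{proof}
The affine plane over $\mathbb F_p$ has $p^2$ points and $p^2$ non-vertical lines. Each line has $p$ points, and two distinct lines share at most one. A \emph{block} consists of a variable $\xi_I$ for each non-vertical line $I$, a variable $\eta_X$ for each point $X$, and the equations $\eta_X=\sum_{I\ni X}\xi_I$. Given a line $I$ and an integer $0\le a\le B$, choose integers $a_X\in[0,K]$, for $X\in I$, with sum $a$. The equations of the block imply
\begin{equation}\label{eq:plane}
a\xi_I=\sum_{X\in I}a_X\eta_X-\sum_{J\ne I}\Big(\sum_{X\in I\cap J}a_X\Big)\xi_J ,
\end{equation}
and all the coefficients on the right lie in $[-K,K]$.

Take nine blocks $(\xi^{f,e},\eta^{f,e})$ with $f\in\{1,2,3\}$ and $e\in\{0,1,2\}$. Identify $\xi$ with $4m+2=p^2-3$ coordinates of $\xi^{1,0}$, and set the other three to zero. Impose $\xi^{1,0}=\xi^{2,0}=\xi^{3,0}$ and $\xi^{f,e+1}=B\xi^{f,e}$ for $e=0,1$, writing each coordinate of $B\xi^{f,e}$ by means of \eqref{eq:plane}.

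In \eqref{eq:exp}, replace $2^sc_0$ by $2^{s-ib}c_i$ with $i=\lfloor s/b\rfloor$, which has the same value by \eqref{eq:chain}. Each constraint of the system, including nonnegativity, now has coefficients $0,\pm1$ on $z$ and at most three terms $\pm a\xi_I$, with $a$ an integer in $[0,B^3)$. Expand the coefficient of the $f$-th term in base $B$ as $a=a_0+a_1B+a_2B^2$. Replace $a\xi_I$ by $\sum_ea_e\xi_I^{f,e}$, and apply \eqref{eq:plane} to each summand. Different summands use different blocks, so all the resulting coefficients lie in $[-K,K]$. Writing each equation as two inequalities defines $V$.

The block variables are determined by $\xi$ and are nonnegative. Their sum is $3(1+B+B^2)(1+p)\|\xi\|_1$, which is at most $\frac92B^3\|\xi\|_1$ because $5\le p\le B$.
\end{proof}

\subsection{The polytope and the segment}

We have $2q\le38p^2\le n$. Denoting by $v^+$ and $v^-$ the positive and negative parts of $v$, we define the $K$-lattice polytope
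\[
Q=\operatorname{conv}\Big(\{(a,a)\mid a\in\{0,1\}^q\}\cup\{(v^+,v^-)\mid v\in V\}\Big)\times[0,1]^{n-2q}.
\]
The point $\bar x=(\frac12,\dots,\frac12)$ lies in the relative interior of the subset $\{(a,a)\mid a\in[0,1]^q\}\times[0,1]^{n-2q}$ of $Q$. A valid cut that is tight at $\bar x$ is tight on this whole subset, so it has the form $\pi=(\zeta,-\zeta,0)$, $\pi_0=0$. Such an inequality is valid exactly when $\zeta\in P$. The normal cone of $Q$ at $\bar x$ is therefore
\[
\mathcal N=\{(\zeta,-\zeta,0)\mid\zeta\in P\}.
\]
It contains no line, so $Q$ is full-dimensional. We give the weight $W^{l-1}$ to the two coordinates of $\pi$ that carry $z_l$ and $-z_l$, and the weight $1$ to all the other coordinates.

For $t\in[0,r]$, choose $u(t)\in\R^n$, affine in $t$, such that for all $\pi\in\mathcal N$,
\begin{equation}\label{eq:obj}
\pi u(t)=\sum_{j=0}^{m-1}2^{jL}\big[\beta_j-t\alpha_j-\eps(jL\alpha_j+\gamma_j)\big]+\kappa\sum_{i=1}^r(i-t)z_i .
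\end{equation}
The segment is $x(t)=\bar x+\theta u(t)$, with $\check x=x(0)$ and $\hat x=x(r)$, for a small $\theta>0$ chosen below. Parametrizing it by $[0,r]$ instead of $[0,1]$ does not affect the method.

Every monotone norm with the above weights satisfies
\begin{equation}\label{eq:sandwich}
\max_i\omega_i|\pi_i|\le\|\pi\|\le\sum_i\omega_i|\pi_i|.
\end{equation}
For such a norm, let $\psi(t)=\max\{\pi u(t)\mid\pi\in\mathcal N,\ \|\pi\|\le1\}$.

\begin{lemma}\label{lem:psi}
For integers $1\le l\le r$ and $1\le\tau\le M$,
\[
\tfrac1{74}\,\eps\kappa2^\tau W^{1-l}\le\psi(l-\eps\tau)\le6\,\eps\kappa2^\tau W^{1-l}.
\]
\end{lemma}

\begin{proof}
Let $t=l-\eps\tau$. Note that $\eps\tau\le\frac18$ and $4\eps2^\tau\le\frac12$.

\step{1} For the upper bound, take $\pi\in\mathcal N$ with $\|\pi\|\le1$. By \eqref{eq:round}, the $j$-th term of \eqref{eq:obj} is at most $\eps G_j+2^{jL}\sum_{i>l}z_i$, where $G_j=2^{jL}[(\tau-jL)\alpha_j-\gamma_j]$. We bound $G_j$ using \eqref{eq:exp}:
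\begin{itemize}
\item if $\tau-jL\le0$, then $G_j\le0$;
\item for the unique $j$ with $1\le\tau-jL\le L$, we have $G_j\le2^\tau c_0$;
\item if $\tau-jL=L+a$ with $a\ge1$, then $G_j\le2^{jL}(a+1)2^Lc_0=(a+1)2^{\tau-a}c_0$.
\end{itemize}
Since $\sum_{a\ge1}(a+1)2^{-a}=3$, we get $\sum_jG_j\le4\cdot2^\tau c_0$. Consequently,
\[
\pi u(t)\le\kappa\sum_i(4\eps2^\tau+i-l+\eps\tau)z_i+2^M\sum_{i>l}z_i .
\]
The coefficient of $z_i$ on the right is negative for $i<l$, at most $5\eps\kappa2^\tau$ for $i=l$, and at most $2^M+r$ for $i>l$. By \eqref{eq:sandwich}, $z_i\le W^{1-i}$. Therefore
\[
\pi u(t)\le5\eps\kappa2^\tau W^{1-l}+r(2^M+r)W^{-l}\le6\eps\kappa2^\tau W^{1-l}.
\]

\step{2} For the lower bound, write $\tau=jL+s$ with $0\le j<m$ and $1\le s\le L$. Set
\[
z_l=1,\qquad c_i=A^i\kappa\ \ (0\le i\le m+1),\qquad\alpha_j=2^s\kappa,\qquad\beta_j=l\alpha_j,\qquad\gamma_j=(s-1)\alpha_j,
\]
and set all the other variables to zero. Then \eqref{eq:chain} holds and $\alpha_j\le c_m=A^{-2}$. For this $j$, the remaining inequalities of \eqref{eq:exp} read $s'-s+1\le2^{s'-s}$, which is true for all integers $s'$. The inequality \eqref{eq:round} of index $l'$ is clear for $l'\ge l$, and for $l'<l$ it follows from $\beta_j\le rA^{-2}\le1=z_l$. The constraints for the other values of $j$ are trivial. We thus obtain a vector $\pi\in\mathcal N$, with
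\[
\pi u(t)=2^{jL}\eps\alpha_j+\kappa\eps\tau\ge\eps\kappa2^\tau .
\]
Moreover, $\sum_ic_i\le2/A$ and $\alpha_j+\beta_j+\gamma_j=(l+s)\alpha_j\le2/A$, so $\|\xi\|_1\le8/B^3$. Lemma \ref{lem:lift} and \eqref{eq:sandwich} give $\|\pi\|\le2(W^{l-1}+36)\le74W^{l-1}$. Dividing $\pi$ by its norm completes the proof.
\end{proof}

\subsection{Counting the iterations}

The last lemma shows that the method cannot jump over a region where $\varphi$ is halved.

\begin{lemma}\label{lem:step}
Suppose that $T$ is finite and that $\varphi$ is finite on the segment. Let $t<t+\delta$ be parameters of the segment with $\varphi(t)>0$ and $\varphi(t+\delta)\le\varphi(t)/2$. Then one of $t_2,\dots,t_{T+1}$ lies in $(t,t+2\delta]$.
\end{lemma}

\begin{proof}
The part of the segment from $x(t_{T+1})$ to $\hat x$ lies in $Q$, so there is $k\le T$ with $t_k\le t<t_{k+1}$. The function $\varphi-\ell_k$ is convex, nonnegative and zero at $t_k$. It is thus nondecreasing to the right of $t_k$, and
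\[
\ell_k(t)-\ell_k(t+\delta)\ge\varphi(t)-\varphi(t+\delta)\ge\varphi(t+\delta)\ge\ell_k(t+\delta).
\]
Hence $\ell_k(t+2\delta)=2\ell_k(t+\delta)-\ell_k(t)\le0$, that is, $t_{k+1}\le t+2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textit{Scheme of the proof:} We show that, for small $\theta$, the function $\varphi$ is a positive multiple of $\psi$ in both cases. We then exhibit $r\lfloor M/20\rfloor$ disjoint intervals that each contain an iterate.

\step{1} Let $\mathcal T=\{u\mid\pi u\le0\ \forall\pi\in\mathcal N\}$. The polytope $Q$ is contained in $\bar x+\mathcal T$ and coincides with it near $\bar x$. By \eqref{eq:round} with $l=r$, the expression \eqref{eq:obj} is nonpositive at $t=r$. Thus $u(r)\in\mathcal T$, and $\hat x\in Q$ for small $\theta$.

\step{1.1} Consider case (i). By minimum norm duality, the distance from $x(t)$ to $\bar x+\mathcal T$ in the dual norm is $\theta\psi(t)$. A nearest point is within distance $2\theta\|u(t)\|^*$ of $\bar x$, so it belongs to $Q$ when $\theta$ is small. By \eqref{eq:sandwich}, one value of $\theta$ works for all $t\in[0,r]$ and all the norms considered. Then \eqref{eq:dual} gives $\varphi=\theta\psi$.

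\step{1.2} Consider case (ii). Since $\mathcal N$ lies in one orthant, there is a vector $\bar u$ with $\pi\bar u=\sum_i\omega_i|\pi_i|$ on $\mathcal N$. Then $-\bar u$ is interior to $\mathcal T$, so $x^\circ=\bar x-\theta'\bar u$ is interior to $Q$ for a small $\theta'>0$. The form $\nu(y)=\pi_0-\pi x^\circ$ is nonnegative on $\mathcal C$.

Every valid cut is a nonnegative combination of facet inequalities and of $0\le1$. For small $\theta$, those of these inequalities that are not tight at $\bar x$ hold on the whole segment. Deleting them from the combination neither decreases $\ell_y(t)$ nor increases $\nu(y)$. We may thus restrict $(S_t)$ to cuts tight at $\bar x$, for which $\ell_y(t)=\theta\pi u(t)$ and $\nu(y)=\theta'\sum_i\omega_i|\pi_i|$. Hence $\varphi=(\theta/\theta')\psi$, where $\psi$ is taken for the weighted $\ell_1$ norm.

\step{2} By Lemma \ref{lem:psi}, $\varphi$ is positive somewhere on the segment. As $\hat x\in Q$, this implies $\check x\notin Q$. We may assume that $T$ is finite. Let $1\le l\le r$, let $\tau\le M$ be a positive multiple of $20$, and put $t=l-\eps\tau$. Lemma \ref{lem:psi} gives $\varphi(t)>0$ and
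\[
\frac{\varphi(t+10\eps)}{\varphi(t)}\le\frac{6\cdot74}{2^{10}}<\frac12 .
\]
By Lemma \ref{lem:step}, the interval $(t,t+20\eps]$ contains one of $t_2,\dots,t_{T+1}$. These intervals are pairwise disjoint because $\eps M<1$. Therefore $T\ge r\lfloor M/20\rfloor=\Omega(rn^2\log(nK))$.
\end{proof}

\end{document}
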